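# Towards an Exact Account of How Old Classes Help Category Discovery on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Category discovery rests on the belief that labeled old classes make unlabeled new classes easier to separate. We determine this benefit exactly in a standard model. Class means are Gaussian with an unknown covariance, old classes are seen through noisy prototypes, and two new classes form a contextual stochastic block model of bounded average degree. When the numbers of old classes, new nodes and features grow proportionally, we find the minimax clustering accuracy for a general covariance spectrum, and we give a polynomial-time algorithm that approaches it. Old classes act through one function, the Ledoit–Péché shrinkage of their scatter matrix. They divide the number of nodes needed for discovery by the second moment of that function. The main step is a reflection argument showing that no method, however nonlinear or slow, extracts more. The gain can take accuracy from chance to nearly that of an oracle, while the Wasserstein distance between old and new features stays unchanged.

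## 1. Introduction

Generalized Category Discovery (GCD) asks a learner with labels for some old classes to organize data that contain new ones (Vaze et al., 2022). Deng et al. (2025) carried the task to graphs and made the role of the old classes their central question. They bound the loss of a parametric classifier using a Wasserstein distance between old and new embeddings, and they test the resulting lessons on contextual stochastic block models (CSBMs).

Such a bound gives conditions under which a method works. It cannot show that the old classes made the difference, since that requires a limit on all methods that lack them. Nor can it show whether a better method would gain more. This leaves:

***Question 1: Exactly how much accuracy on new classes can be gained from $K$ old classes, and which method gains it?***

A new class need not resemble any old class in order to benefit. Classes differ along some directions more than others, and old classes are samples of those directions. A learner who knew the covariance $\Sigma$ of class means could reweight the features accordingly.

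The difficulty is that $\Sigma$ cannot be estimated consistently when $K$ is comparable to the feature dimension. The posterior law of a new class mean is then a mixture of Gaussians over the orthogonal group. Non-Gaussian priors, such as sparse ones, can allow much better inference than their covariance suggests. We prove that this mixture does not.

**The contributions are:**

1. The exact minimax accuracy and the sharp threshold for discovery, at bounded average degree (Theorem 3.4).
2. A proof that old classes teach nothing beyond their shrunk scatter matrix (Theorem 4.1).
3. A polynomial-time algorithm that approaches the optimal accuracy (Sec. 5).
4. A closed-form guarantee on the value of old classes, and a proof that the Wasserstein distance in feature space does not detect this value (Corollary 3.5, Proposition 3.6).

## 2. Category Discovery Preliminaries

### 2.1. Problem Formulation

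**Classes.** The class vectors $\mu_1,\dots,\mu_K,\mu\in\mathbb R^p$ are independent $N(0,\Sigma/p)$. This is probabilistic linear discriminant analysis (Ioffe, 2006), with white within-class noise.

**Old classes.** The learner sees prototypes $\mathcal P=(\tilde\mu_k)_{k\le K}$, where
$$\tilde\mu_k=\mu_k+N(0,\sigma^2I/p).$$
If class $k$ has $n_0$ labeled nodes with features $\sqrt s\,\mu_k+N(0,I)$, their rescaled average is a sufficient statistic of this form, with $\sigma^2=p/(sn_0)$.

**New classes.** There are $n$ new nodes with uniform hidden labels $y\in\{\pm1\}^n$ and feature matrix
$$X=\sqrt s\,y\mu^\top+N,$$
where $N$ has independent standard Gaussian entries. In the graph $G$, pairs of new nodes are linked independently, with probability $a/n$ for equal labels and $b/n$ otherwise. Edges touching old nodes are taken to be uninformative and are omitted.

**Performance.** An estimator $\hat y(\mathcal P,X,G)\in\{\pm1\}^n$ has clustering accuracy
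$$\operatorname{acc}(\hat y)=\tfrac12+\frac{|\langle\hat y,y\rangle|}{2n}.$$
The learner is told which nodes are new. In the terms of Deng et al. (2025), we isolate the New Capability.

### 2.2. The Contribution of the Graph

Put $d=(a+b)/2$, $\theta=(a-b)/(a+b)$ and $\lambda^2=d\theta^2$. Consider a Galton–Watson tree with Poisson$(d)$ offspring. The root label is uniform, and each child copies its parent's label with probability $(1+\theta)/2$.

Every vertex $i$ is observed through
$$Y_i(h)=hy_i+B_i(h),$$
where the $B_i$ are independent Brownian motions. Let $M_h$ be the posterior mean of the root label given the tree and $Y(h)$. Define
$$\Psi(h)=\mathbb EM_h^2,\qquad \operatorname{Acc}(h)=\tfrac12+\tfrac12\mathbb E|M_h|.$$
Belief propagation (BP) computes $M_h$. We write $\Psi_\ell$ for the version that uses only depth $\ell$, and we also use the notation $Y(h)$ on the nodes of $G$.

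## 3. Understand the Value of Old Classes

### 3.1. The Assumptions

**Assumption 3.1.** As $p\to\infty$, $K/p\to\alpha\in(0,\infty)$ and $n/p\to\gamma\in(0,\infty)$. The numbers $s,a,b>0$ and $\sigma\ge0$ are fixed.

**Assumption 3.2.** $\Sigma=O\Lambda O^\top$ for an unknown orthogonal matrix $O$. The eigenvalue distribution of the deterministic diagonal matrix $\Lambda$ converges to a law $H$ with mean $1$ and variance $v$. For some constant $c_0$, we have $0\preceq\Lambda\preceq c_0I$ and $\Lambda+\sigma^2I\succeq I/c_0$.

The variance $v$ measures how strongly classes prefer common directions. The choice $a=b$ covers data without a graph.

### 3.2. Measure What Old Classes Say About New Ones

The scatter matrix $S=\frac pK\sum_k\tilde\mu_k\tilde\mu_k^\top$ is a sample covariance matrix for $C=\Sigma+\sigma^2I$.

**Definition 3.3.** The *spectral law* $F$ and the *transfer profile* $\xi$, which takes values in $[0,c_0]$, are defined by
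$$\tfrac1p\operatorname{tr}f(S)\to\int f\,dF,\qquad \tfrac1p\operatorname{tr}\big(\Sigma f(S)\big)\to\int f\xi\,dF$$
in probability, for all bounded continuous $f$. Set
$$\kappa=\int\xi^2\,dF,\qquad q(\eta)=\int\frac{\eta\,\xi^2}{1+\eta\,\xi}\,dF .$$

Thus $\xi(x)/p$ is the average variance of a *new* class vector along directions in which the *old* prototypes have scatter $x$. The limits exist by Fact B.1, and $\int\xi\,dF=1$.

Ledoit & Péché (2011) computed the profile. For $\alpha\ne1$ and $x>0$,
$$\xi(x)=\frac1{x\,|\underline m(x)|^2}-\sigma^2,$$
where $\underline m(x)$ is the boundary value of the solution in the upper half-plane of
$$z=-\frac1{\underline m}+\frac1\alpha\int\frac{u+\sigma^2}{1+(u+\sigma^2)\underline m}\,dH(u).$$
If $\alpha<1$, then $F$ has an atom at $0$, and $\xi(0)$ is determined by $\int\xi\,dF=1$.

### 3.3. The Exact Accuracy Theorem

**Theorem 3.4.** *Let Assumptions 3.1 and 3.2 hold, and let $h^*$ be the largest solution in $[0,s]$ of*
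$$h=s\,q\big(\gamma s\,\Psi(h)\big).\tag{1}$$

*(a) $h^*>0$ if and only if*
$$\lambda^2+\gamma s^2\kappa>1.\tag{2}$$

*(b) If $O$ is Haar distributed, every estimator satisfies $\limsup\mathbb E\operatorname{acc}(\hat y)\le\operatorname{Acc}(h^*)$.*

*(c) For every $\varepsilon>0$, there is a randomized polynomial-time algorithm with $\operatorname{acc}(\hat y)\ge\operatorname{Acc}(h^*)-\varepsilon$ with high probability, for every sequence of matrices $O$. The algorithm depends on the limiting parameters, but not on $O$.*

*Hence the minimax expected accuracy over $O$ converges to $\operatorname{Acc}(h^*)$. With no old classes, the same statements hold with $\xi\equiv1$.*

When $\lambda^2<1$, the critical number of new nodes is therefore $(1-\lambda^2)p/(s^2\kappa)$. Old classes divide it by exactly $\kappa$.

**Implications of Theorem 3.4**

**Corollary 3.5.** *For every $H$,*
$$1+\frac{\alpha v^2}{\alpha v+(1+\sigma^2)^2}\le\kappa\le1+v.\tag{3}$$
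*If $4v\sigma^2\le1+\sigma^2$, some $H$ of variance $v$ attains the lower bound. In particular, the bound is attained for every $v$ when $\sigma=0$.*

**Proposition 3.6.** *Let $W$ be the 1-Wasserstein distance between the old and new feature laws,*
$$\tfrac1K\textstyle\sum_kN(\sqrt s\mu_k,I)\quad\text{and}\quad\tfrac12N(\sqrt s\mu,I)+\tfrac12N(-\sqrt s\mu,I).$$
*Then $W$ converges in probability to a limit that depends only on $s$.*

*Suppose also that $\sigma>0$ and $\lambda^2+\gamma s^2\le1$. Then the optimal accuracy is $1/2$ for $H=\delta_1$. For other choices of $(H,\alpha)$ it comes arbitrarily close to $\operatorname{Acc}(s)$, the accuracy of an oracle that is told $\mu$.*

With one-hot labels and a permutation-invariant label loss, the label cost in the joint distance of Deng et al. (2025) only adds a constant. Their theorem is an upper bound in a learned embedding space, so Proposition 3.6 does not contradict it.

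*Remark 3.7 (when old classes help).* If $v=0$, then $\xi\equiv1$ and old classes are worthless. If $v>0$, then $\xi$ is nonconstant by (3), for every $\alpha>0$. Strict convexity in $\xi$ then gives $q(\eta)>\eta/(1+\eta)$. So old classes strictly raise the optimal accuracy whenever (2) holds.

*Remark 3.8 (spending a labeling budget).* Fixing the number $Kn_0$ of labels fixes $\alpha/\sigma^2$. The guarantee in (3) is then largest at $\sigma^2=1$. It favors labeling $p/s$ nodes per class and spending the remaining budget on more classes.

### 3.4. An Illustrative Example

Take $\sigma=0$, $s=1$, $\lambda^2=1/2$ and the least favorable spectrum with $v=3$. Equations (2) and (3) give the following values.

| $K/p$ | $0$ | $1/3$ | $1$ | $3$ | $\to\infty$ |
|---|---|---|---|---|---|
| $\kappa$ | 1 | 2.5 | 3.25 | 3.7 | 4 |
| Critical $n/p$ | 0.500 | 0.200 | 0.154 | 0.135 | 0.125 |

With $n=p/4$ new nodes, no method beats chance without old classes. With $p/3$ old classes, a polynomial-time method does.

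### 3.5. Main Takeaway

**Lesson 1:** *Old classes can help by revealing the directions along which classes differ, even when none of them is close to a new class.*

**Lesson 2:** *An optimal use of this knowledge is the soft spectral filter $\xi/(1+\eta\xi)$.* If $\Sigma$ is well conditioned, this filter gives positive weight to directions orthogonal to all old prototypes.

## 4. Old Classes Teach Nothing Beyond the Profile

Part (b) of Theorem 3.4 must exclude every nonlinear use of the prototypes. The following theorem does this.

**Theorem 4.1.** *Let $O$ be Haar distributed. Fix $\eta>0$ and let $z=\sqrt{p\eta}\,\mu+g$, where $g$ is an independent standard Gaussian vector. Then*
$$\liminf\frac1pI(\mu;z\mid\mathcal P)\ge\frac12\int\log(1+\eta\xi)\,dF .$$

The right side is the mutual information for a Gaussian vector with variance profile $\xi$. So, given the old classes, a new class is as uncertain as its profile allows.

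The proof cuts the spectrum of $S$ into narrow bands and replaces the direction of $z$ in each band by a uniformly random one. One reflection per band performs this replacement. Applying the same reflections to $\Sigma$ leaves the likelihood of $z$ unchanged. It changes the log-likelihood of the prototypes by a multiple of $p$ that vanishes with the band width.

## 5. Proposed Algorithm: Shrink, Ignite, Amplify

**Shrink.** Use nested dyadic grids of mesh $\delta$, shifted so that no endpoint is an atom of $F$. A *band* is a grid interval $J$ with $F(J)>0$. Let $P_J$ be the spectral projector of $S$ on $J$, and let $\xi_J$ be the $F$-average of $\xi$ on $J$. Concentration of Gaussian quadratic forms gives, in probability,
$$\operatorname{rank}(P_J)/p\to F(J),\qquad|P_J\mu|^2\to F(J)\xi_J,\qquad|\mu|^2\to1.\tag{4}$$
The algorithm uses nothing else about the class vectors. Define $q_\delta$ and $\kappa_\delta$ by replacing $\xi$ with its band averages. By martingale convergence, they tend to $q$ and $\kappa$ as $\delta\to0$.

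**Ignite.** Choose a uniformly random orthonormal basis in each band and express $X$ in these coordinates. Let $\xi_k=\xi_J$ for a coordinate $k$ in band $J$. With $A$ the adjacency matrix, define the weights
$$\zeta_{ij}=\theta(A_{ij}-d/n),\qquad\zeta_{ik}=\sqrt{s\xi_k/p}\;X_{ik}$$
for nodes $i,j$ and coordinates $k$.

A *step* goes from one node to another, either directly or through a coordinate. Let $Q_{ij}$ be the sum, over self-avoiding $L$-step paths from $i$ to $j$, of the product of the weights. Put $\Theta=\lambda^2+\gamma s^2\kappa_\delta$. Let $\Pi$ project onto the eigenvectors of $Q$ whose eigenvalues have modulus at least $\Theta^L/2$.

Given a second feature matrix $X'$, compute the top left singular vector $u$ of $\Pi X'$. Return $w=X'^\top u/|X'^\top u|$.

**Proposition 5.1.** *Suppose that (2) holds and that $X'=\sqrt{s'}\,y\mu^\top+N'$, with $s'>0$ and independent noise $N'$. For small $\delta$ and large constant $L$, there is $c>0$ such that $|\langle w,\mu\rangle|\ge c$ with high probability.*

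**Amplify.** Start from a seed $\hat Y_0=Y(t)$ with $t>0$. Put $h_0=t$, $m_0=q_0=\eta_0=0$, and
$$m_k=\Psi_\ell(h_{k-1}),\quad\eta_k=\gamma sm_k,\quad q_k=q_\delta(\eta_k),\quad h_k=t+sq_k.\tag{5}$$
Write $\Delta$ for increments in $k$, and set $\hat Z_0=\hat\mu_0=0$. Round $k$ computes
$$\begin{aligned}
\hat y_k&=\mathrm{BP}_\ell(\hat Y_{k-1}),\\
\hat Z_k&=\hat Z_{k-1}+\sqrt{\Delta\eta_k}\;V_{k-1}^\perp X^\top u_k+\Delta\eta_k\sqrt p\,\hat\mu_{k-1},\\
\hat\mu_k&=p^{-1/2}\textstyle\sum_J\xi_J(1+\eta_k\xi_J)^{-1}P_J\hat Z_k,\\
\hat Y_k&=\hat Y_{k-1}+\sqrt{\Delta h_k}\;U_k^\perp Xw_k+\Delta h_k\,\hat y_k.
\end{aligned}\tag{6}$$
The notation is as follows.

- $\mathrm{BP}_\ell$ returns the tree posterior mean on each depth-$\ell$ neighborhood, or $0$ if the neighborhood has a cycle.
- $(u_k)$ and $(w_k)$ are the Gram–Schmidt orthonormalizations of $(\hat y_k)$ and $(\hat\mu_k)$.
- $U_k^\perp$ and $V_k^\perp$ project orthogonally to $u_1,\dots,u_k$ and to $w_1,\dots,w_k$, respectively.

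Let $h(s,t)$ be the unique solution of $h=t+sq(\gamma s\Psi(h))$; see Lemma B.6. Put $\bar m=\Psi(h(s,t))$ and $\bar q=q(\gamma s\bar m)$.

**Proposition 5.2.** *Fix $s,t,\varepsilon>0$. For suitable constants $k,\ell,\delta$, the following quantities converge in probability to limits within $\varepsilon$ of the stated values:*

- *$\langle\hat y_k,y\rangle/n$ and $|\hat y_k|^2/n$, to $\bar m$;*
- *$\langle\hat\mu_k,\mu\rangle$ and $|\hat\mu_k|^2$, to $\bar q$;*
- *$\|\hat y_k\|_1/n$ and $\langle\operatorname{sign}\hat y_k,y\rangle/n$, to $\mathbb E|M_{h(s,t)}|$.*

*The iterates are odd functions of the seed. An arbitrary $o_P(\sqrt n)$ perturbation of the seed leaves these limits unchanged.*

**Algorithm 1.**

1. Split $X$ into copies $X^{(1)},X^{(2)},X^{(3)}$ with independent noise and strengths $s-2s',s',s'$, for small $s'$.
2. Shrink, and then ignite on $(G,X^{(1)},X^{(2)})$ to obtain $w$.
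3. Turn $X^{(3)}w$ into a seed, as in Appendix C.1.
4. Amplify on $(G,X^{(1)})$ and output $\operatorname{sign}\hat y_k$.

**Complexity analysis.** Forming $Q$ takes time $n^{O(L)}$. The other steps are a bounded number of spectral decompositions, matrix products and BP rounds.

## 6. Conclusions

In the model of Sec. 2, the value of old classes is determined by the profile $\xi$, and it can be collected in polynomial time. The result assumes two balanced new classes, Gaussian class means, white within-class noise and known old/new membership. It does not address rejection. Another open case is that of many new classes, where each discovered class could act as an additional old one.

# Appendix

## A. Related Work

**Category discovery and transfer.** Sun et al. (2023) analyze a spectral contrastive method, and Deng et al. (2025) analyze parametric classifiers. Tripuraneni et al. (2021) give rates for transferring a shared subspace between supervised tasks. These works give error bounds rather than exact limits over all methods. Liu et al. (2026) observe that keeping only the directions that discriminate old classes harms discovery, which agrees with Lesson 2.

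**Contextual block models.** For $\Sigma=I$, threshold (2) was predicted by Deshpande et al. (2018) and proved by Lu & Sen (2023). Ma & Nandy (2023) found the optimal error at diverging degree. At bounded degree, Duranthon & Zdeborová (2024) conjectured that a combination of BP and approximate message passing is optimal. The case $\Sigma=I$ of Theorem 3.4 proves optimality for a variant of that scheme.

**Structured priors and covariance estimation.** Aubin et al. (2019) and Behne & Reeves (2022) obtain exact limits for spiked matrices when the structure of the prior is known. Here that structure must be learned. The shrinkage formula is due to Ledoit & Péché (2011). Linear shrinkage under an inverse Wishart prior is classical (Haff, 1980). To our knowledge, Theorem 4.1 and its reflection proof are new.

**Borrowed techniques.** Self-avoiding path estimators follow Hopkins & Steurer (2017), and mixed graph–feature paths follow Lu & Sen (2023). Mohanty et al. (2024) also pass through a small subspace containing the signal. Gaussian conditioning is due to Bolthausen (2014) and Bayati & Montanari (2011). Proving optimality by integrating an algorithm's error follows Deshpande et al. (2017). Lemma B.5 uses the channel comparison of Evans et al. (2000), as do Yu & Polyanskiy (2024).

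## B. Proof Auxiliaries

### B.1. Cited Results

**Fact B.1** (asymptotic freeness; Voiculescu, 1991; Collins & Śniady, 2006). *The normalized trace of any fixed product of powers of $S$ and continuous functions of $\Sigma$ converges in probability to a constant determined by $(H,\alpha,\sigma)$.*

We also use the bound of Davidson & Szarek (2001). For $r\le p$, the singular values of an $r\times p$ standard Gaussian matrix lie within $\sqrt r+x$ of $\sqrt p$, with probability at least $1-2e^{-x^2/2}$. In particular, $\|S\|=O(1)$ and $\|X\|=O(\sqrt n)$ with high probability.

**Fact B.2.**

*(i) (Mossel et al., 2015.) The labeled neighborhoods of finitely many random nodes of $G$ converge to independent copies of the tree in Sec. 2.2. Hence averages of bounded local functions converge in probability.*

*(ii) (Yu & Polyanskiy, 2024.) For $h>0$, the posterior mean of the root given $Y(h)$ and all labels at depth $\ell$ converges to $M_h$ in $L^2$ as $\ell\to\infty$.*

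**Fact B.3** (Guo et al., 2005). *For a random vector $x$ of finite second moment, the derivative in $t$ of $I(x;\sqrt t\,x+g)$ is half the minimum mean squared error (MMSE). The same holds conditionally on side information.*

### B.2. Auxiliaries on the Graph

**Lemma B.4.** *For $h>0$, $\frac1n\mathbb E\big|y-\mathbb E[y\mid G,Y(h)]\big|^2\to1-\Psi(h)$.*

*Proof.* Depth-$\ell$ BP has limiting error $1-\Psi_\ell(h)$, and $\Psi_\ell\uparrow\Psi$ by martingale convergence.

For the lower bound, reveal all labels at distance at least $\ell$ from a node. The remaining labels have the tree posterior, reweighted by the non-edges. This reweighting is $1+o_P(1)$, because the neighborhood has size $O_P(1)$ and $\sum_jy_j=o_P(n)$. Now apply Fact B.2. ∎

**Lemma B.5.** *$\Psi$ is nondecreasing, $\Psi(h)/h$ is nonincreasing, and*
$$\lim_{h\downarrow0}\Psi(h)/h=\sum_{j\ge0}\lambda^{2j}.$$

*Proof.* We consider mixtures of binary symmetric channels in which the parameter is revealed. Let $B_\rho$ be the binary symmetric channel with correlation $\rho\in[0,1]$. Write $UB_\rho$ for $B_\rho$ followed by $U$, and $U\star V$ for independent uses of $U$ and $V$ on one input. Write $U\preccurlyeq V$ if $U$ can be simulated from $V$. Evans et al. (2000) show that
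$$(U\star V)B_\rho\preccurlyeq(UB_\rho)\star(VB_\rho).\tag{7}$$
To check (7), it suffices to take $U=B_{\rho_1}$ and $V=B_{\rho_2}$ with $\rho_1\ge\rho_2$ and $\rho_1>0$. On the right side, replace the second output, with a suitable probability, by the first output passed through $B_{\rho_2/\rho_1}$. Both correlations with the input are preserved. The correlation between the outputs can be set anywhere in $[\rho^2\rho_1\rho_2,\rho_2/\rho_1]$, and this interval contains $\rho_1\rho_2$.

Fix a finite tree. Let $T[U]$ be the channel from its root label to the observations when every vertex is observed through $U$. Binary symmetric channels commute, so (7) and induction on the depth give $T[U]B_\rho\preccurlyeq T[UB_\rho]$.

The Gaussian channel $U_h$ is equivalent to $U_{h/k}^{\star k}$. Hence $U_hB_\rho\preccurlyeq(U_{h/k}B_\rho)^{\star k}$. By the central limit theorem, the log-likelihood ratio of the last channel converges in law to that of $U_{\rho^2h}$ as $k\to\infty$.

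The second moment of the root's posterior mean is continuous under this convergence. It is also monotone under $\preccurlyeq$, and precomposing with $B_\rho$ multiplies it by $\rho^2$. Therefore $\rho^2\Psi_T(h)\le\Psi_T(\rho^2h)$.

As $h\downarrow0$, the posterior mean is $\sum_i\theta^{\operatorname{depth}(i)}Y_i+O(|Y|^2)$. Thus $\Psi_T(h)/h$ increases to $\sum_i\theta^{2\operatorname{depth}(i)}$. Average over trees and let the depth grow. All these limits are monotone, so they commute. ∎

In particular, $\Psi$ is locally Lipschitz on $(0,\infty)$. Since $\mathbb E(M_h-M_{h'})^2=|\Psi(h)-\Psi(h')|$, the function $\operatorname{Acc}$ is continuous there.

**Lemma B.6.** *Let $\Gamma_s(h)=sq(\gamma s\Psi(h))$. For $s>0$, the ratio $\Gamma_s(h)/h$ is strictly decreasing, and Theorem 3.4(a) holds.*

*For $t>0$ and $s\ge0$, the equation $h=t+\Gamma_s(h)$ has a unique solution $h(s,t)$. It is nondecreasing and locally Lipschitz in $(s,t)$, and it decreases to $h^*$ as $t\downarrow0$.*

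*Proof.* With $\eta=\gamma s\Psi(h)$,
$$\frac{\Gamma_s(h)}h=\gamma s^2\,\frac{q(\eta)}\eta\,\frac{\Psi(h)}h .$$
Both ratios are nonincreasing in $h$. If $\Psi$ increases, the first decreases strictly. Otherwise the second does.

As $h\downarrow0$, the product tends to $\gamma s^2\kappa/(1-\lambda^2)$ if $\lambda^2<1$, and to infinity otherwise. Also $\Gamma_s\le s$. This gives part (a), uniqueness, monotonicity and the limit in $t$.

For $h'\ge h=h(s,t)$,
$$\Gamma_s(h')-\Gamma_s(h)\le(h'-h)\frac{\Gamma_s(h)}h\le(h'-h)\frac s{s+t}.$$
The function $\Gamma_s$ is locally Lipschitz in $s$, uniformly in $h$. Subtracting two fixed-point equations now gives the Lipschitz claim. ∎

## C. Proofs of the Results in Sec. 3

### C.1. Proof of Theorem 3.4

Part (a) is in Lemma B.6. Steps 1–3 prove (b), and Step 4 proves (c).

**Step 1: a potential.** Define
$$\Phi(s,t)=\frac12\int_0^{t+s\bar q}(1-\Psi(h))\,dh+\frac1{2\gamma}\int\log(1+\gamma s\bar m\xi)\,dF+\frac s2(1-\bar m)(1-\bar q).$$
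Since $\int\xi/(1+\eta\xi)\,dF=1-q(\eta)$, the partial derivatives in $\bar m$ and $\bar q$ vanish at the fixed point. By Lemma B.6, the chain rule applies almost everywhere and gives
$$\partial_s\Phi=\tfrac12(1-\bar m\bar q),\qquad\partial_t\Phi=\tfrac12(1-\bar m).$$
Integrate from $(0,t)$ to $(s,t)$, and then to $(s,\infty)$, where $\bar m\to1$. This yields
$$\int_t^\infty(1-\Psi)+\frac1\gamma\int\log(1+\gamma s\xi)\,dF=\int_0^s(1-\bar m\bar q)(r,t)\,dr+\int_t^\infty(1-\bar m)(s,r)\,dr.\tag{8}$$

**Step 2: amplification attains the MMSE.** Given $(\mathcal P,G,X,Y(t))$ at feature strength $s$, let $e_n(s,t)$ and $E_n(s,t)$ be the MMSEs of $y$ and $y\mu^\top$, divided by $n$.

Consider $I(y,\mu;X,y\mid\mathcal P,G,Y(t))$. Expand it by revealing $y$ first, and then by revealing $X$ first. Given $y$, the vector $X^\top y/\sqrt n=\sqrt{ns}\,\mu+g$ is sufficient for $\mu$. Fact B.3 therefore gives
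$$\int_t^\infty e_n(0,r)\,dr+\frac2nI(\mu;\sqrt{ns}\,\mu+g\mid\mathcal P)=\int_0^sE_n(r,t)\,dr+\int_t^\infty e_n(s,r)\,dr.\tag{9}$$
Here $E_n$ is bounded. The error $e_n(s,r)$ is at most the MMSE of one label given its own $Y_i(r)$, which is integrable in $r$.

By Lemma B.4, Theorem 4.1 and monotonicity of information in $\eta$, the lower limit of the left side of (9) is at least the left side of (8).

Now apply Proposition 5.2 with the estimators $\hat y_k$ and $\hat y_k\hat\mu_k^\top$, after projecting $\hat\mu_k$ onto the ball of radius $2$. Pointwise,
$$\limsup e_n\le1-\bar m,\qquad\limsup E_n\le1-\bar m\bar q .$$
Comparing (8) with (9) forces $e_n(s,\cdot)\to1-\bar m(s,\cdot)$ in $L^1(t,\infty)$. These functions are monotone, the limit is continuous, and $t>0$ is arbitrary. So the convergence holds at every $t>0$.

**Step 3: from squared error to accuracy.** Let $y^*=\mathbb E[y\mid\mathcal P,G,X,Y(t)]$. By Step 2 and orthogonality, $\limsup\mathbb E|\hat y_k-y^*|^2/n$ can be made arbitrarily small. Proposition 5.2 then gives
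$$\mathbb E\|y^*\|_1/n\to\mathbb E|M_{h(s,t)}|.$$
Take any estimator $\hat y(\mathcal P,X,G)$ and put $\varsigma=\operatorname{sign}\langle\hat y,Y(t)\rangle$. Since $\langle\hat y,Y(t)\rangle=t\langle\hat y,y\rangle+N(0,tn)$,
$$\mathbb E|\langle\hat y,y\rangle|\le\mathbb E\langle\varsigma\hat y,y\rangle+O(\sqrt{n/t})\le\mathbb E\|y^*\|_1+O(\sqrt{n/t}).$$
Hence $\limsup\mathbb E\operatorname{acc}(\hat y)\le\operatorname{Acc}(h(s,t))$. Let $t\downarrow0$. If $h^*=0$, then $\lambda^2<1$ and $\Psi(h)\le h/(1-\lambda^2)$, so $\operatorname{Acc}$ is also continuous at $0$. This proves (b).

**Step 4: the algorithm.** If $h^*=0$, any output suffices. Otherwise fix $h\in(0,h^*)$. Choose $s'$ so small that $\Gamma_{s-2s'}(h)>h$. Then (2) holds at strength $s-2s'$, and $h(s-2s',t)>h$ for every $t>0$.

Apply a suitable orthogonal $3\times3$ matrix to $X$ and two independent pure-noise matrices. This produces the three copies in Algorithm 1.

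Proposition 5.1 gives $w$, and
$$X^{(3)}w=\beta y+g,\qquad\beta=\sqrt{s'}\langle\mu,w\rangle .$$
The vector $g$ is standard Gaussian and independent of $(y,\mu,\mathcal P,G,X^{(1)},w)$. With high probability, $\beta^2\ge2t$, where $t=s'c^2/2$.

The statistic $\hat\beta=(|X^{(3)}w|^2/n-1)_+^{1/2}$ equals $|\beta|+o_P(1)$. With a fresh Gaussian vector $g'$, set
$$\hat Y_0=(t/\hat\beta)X^{(3)}w+(t-t^2/\hat\beta^2)^{1/2}g'.$$
Replacing $\hat\beta$ by $|\beta|$ changes this vector by $o_P(\sqrt n)$. After that replacement, $\operatorname{sign}(\beta)\hat Y_0$ is $ty$ plus independent $N(0,tI)$ noise.

Proposition 5.2 therefore applies, and the global sign does not affect accuracy. The accuracy is at least $\operatorname{Acc}(h)-\varepsilon/2$ with high probability. Taking $h$ close to $h^*$ proves (c).

With no old classes, all proofs apply with $S=0$, $F=\delta_0$ and $\xi=1$. ∎

### C.2. Proof of Corollary 3.5

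The first two Wishart moments give
$$\operatorname{Cov}_F(x,\xi)=v,\qquad\operatorname{Var}_F(x)=v+(1+\sigma^2)^2/\alpha .$$
Since $\kappa=1+\operatorname{Var}_F(\xi)$, Cauchy–Schwarz gives the lower bound, with equality if $\xi$ is affine. Cauchy–Schwarz for the trace gives $\int f\xi\,dF\le\sqrt{1+v}\,\|f\|_{L^2(F)}$, and hence the upper bound.

For equality with $v>0$, let $C$ be inverse Wishart with mean $(1+\sigma^2)I$. Let the ratio of $p$ to its degrees of freedom tend to $c$, where $c/(1-c)=v/(1+\sigma^2)^2$. By the Marchenko–Pastur law, the limiting spectrum of $C$ has variance $v$ and lower edge
$$(1+\sigma^2)\frac{1-\sqrt c}{1+\sqrt c}.$$
This edge is at least $\sigma^2$ exactly when $4v\sigma^2\le1+\sigma^2$. Let $H$ be this law shifted by $-\sigma^2$.

By conjugacy, $\mathbb E[C\mid S]$ is affine in $S$, with convergent coefficients. For bounded continuous $f$, conditioning on the spectrum of $C$ shows that
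$$p^{-1}\operatorname{tr}(Cf(S))\to\int f\,(\xi+\sigma^2)\,dF .$$
Expectations converge as well, because $p^{-1}\operatorname{tr}C$ and $p^{-1}\operatorname{tr}S$ are bounded in $L^2$. Thus $\xi$ is affine. ∎

### C.3. Proof of Proposition 3.6

With high probability, $|\mu_k|^2=1+o(1)$ and $\langle\mu_k,\mu_l\rangle=o(1)$, uniformly over $k\ne l$. The $\chi^2$-divergence of the old feature law from $N(0,I)$ is therefore
$$K^{-2}\sum_{k,l}e^{s\langle\mu_k,\mu_l\rangle}-1\to0.$$
Talagrand's (1996) inequality $W_2^2\le2\,\mathrm{KL}$ shows that the Wasserstein distance between these two laws tends to zero. The distance from $N(0,I)$ to the new feature law depends only on $\sqrt s|\mu|$, and does so continuously. This proves the first claim.

If $H=\delta_1$, then $\kappa=1$ and (2) fails. Now let $\Lambda$ have eigenvalues $0$ and $1/\rho$, with $H=(1-\rho)\delta_0+\rho\,\delta_{1/\rho}$. Then $\xi\le1/\rho$, and $\kappa\to1/\rho$ as $\alpha\to\infty$ by (3). Hence
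$$q(\eta)\ge\frac{\eta\kappa}{1+\eta/\rho}\to\frac\eta{\rho+\eta}.$$
Letting $\rho\to0$ sends $q(\eta)$ to $1$ for every $\eta>0$, so $h^*\to s$. ∎

## D. Proof of Theorem 4.1

Put $\Omega=C^{-1}$ and $D=I+\eta\Sigma$. Both have bounded norm, and $z\sim N(0,D)$ given $(O,\mathcal P)$. Constants implicit in the band estimates do not depend on $\delta$.

**Step 1: choosing the bands.** Work in an eigenbasis of $S$, with eigenvalues $x_i$. Consider the signed measure
$$\nu_p=\frac1p\sum_{i,j}\Omega_{ij}D_{ij}\,\delta_{(x_i,x_j)}.$$
Since $\sum_j|\Omega_{ij}D_{ij}|\le\|\Omega\|\|D\|$, both marginals of $|\nu_p|$ are bounded by a constant times the spectral distribution of $S$. The moments of $\nu_p$ are $p^{-1}\operatorname{tr}(S^k\Omega S^lD)$. By Fact B.1, $\nu_p$ converges weakly in probability to a deterministic $\nu$. The marginals of $|\nu|$ are $O(F)$.

Let $\nu'$ be the part of $\nu$ off the diagonal. Define three bounded functions:

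- $\varphi_1$, the $F$-density of the diagonal part of $\nu$;
- $\varphi_2$, the $F$-density of the limit of $p^{-1}\sum_i\Omega_{ii}\delta_{x_i}$;
- $\varphi_3=1+\eta\xi\ge1$.

With $\varphi_{j,J}$ denoting band averages, set
$$\operatorname{err}(J)=|\nu'|(J\times J)+\sum_{j=1}^3\int_J|\varphi_j-\varphi_{j,J}|\,dF,\qquad\mathcal E(\delta)=\sum_J\operatorname{err}(J).$$
As $\delta\to0$, the union of the squares $J\times J$ shrinks into the diagonal, and band averages converge in $L^1(F)$. Hence $\mathcal E(\delta)\to0$.

Choose $\tau=\tau(\delta)\to0$ with $\mathcal E(\delta)/\tau\to0$. *Keep* the bands with $F(J)\ge\tau\delta$. The others have total $F$-mass $O(\tau)$.

Fix $\delta$ and let $k_J=\operatorname{rank}P_J$. We work on the event that $k_J\ge3$ for all kept bands. This event depends only on $\mathcal P$ and has probability tending to one. Its complement contributes nonnegatively to the conditional mutual information.

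**Step 2: a reflection.** Condition on $\mathcal P$, and write $z_J=P_Jz$. Form $z'$ from $z$ by replacing each kept component $z_J$ with an independent uniform vector $z'_J$ of the same length in the same band. Put
$$u_J=\frac{z_J-z'_J}{|z_J-z'_J|},\qquad R=I-2\sum_{J\text{ kept}}u_Ju_J^\top .$$
Then $R$ is orthogonal, $R^2=I$ and $Rz=z'$. The matrix $R$ does not change when $z$ and $z'$ are exchanged. Thus
$$T(O,z,z')=(RO,z',z)$$
is an involution.

Take as reference measure Haar measure for $O$, Lebesgue measure for $z$, and the resampling kernel for $z'$. Polar coordinates show that its $(z,z')$ part is symmetric. By invariance of Haar measure, $T$ preserves the reference measure.

The conditional density of $(O,z,z')$ is proportional to
$$\exp\Big(-\frac K2\operatorname{tr}(\Omega S)-\frac12z^\top D^{-1}z\Big),$$
since the determinants do not depend on $O$. The map $T$ sends $(\Omega,D,z)$ to $(R\Omega R,RDR,Rz)$, so it preserves the second term. The log-ratio of the density to its image under $T$ is therefore
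$$\mathcal L=\frac K2\operatorname{tr}\big(\Omega(RSR-S)\big).$$
The bands are orthogonal and invariant under $S$. Expanding the reflections gives
$$\mathcal L=2K\sum_{J\text{ kept}}\Big[(u_J^\top\Omega u_J)(u_J^\top Su_J)-u_J^\top\Omega Su_J\Big].\tag{10}$$
By data processing,
$$\mathrm{KL}\big(\operatorname{law}(z\mid\mathcal P)\,\big\|\,\operatorname{law}(z'\mid\mathcal P)\big)\le\mathbb E[\mathcal L\mid\mathcal P].\tag{11}$$

**Step 3: the cost of the reflection.** The bracket in (10) is unchanged if the left endpoint of $J$ is subtracted from $S$. So it is $O(\delta)$, and $\mathcal L/p$ is bounded. There are of order $1/\delta$ bands, so a finer estimate is needed.

Let $B$ be a matrix of bounded norm determined by $(O,\mathcal P)$. Concentration of Gaussian and spherical quadratic forms gives
$$u_J^\top Bu_J=\frac12\left(\frac{\operatorname{tr}(P_JBP_JD)}{\operatorname{tr}(P_JD)}+\frac{\operatorname{tr}(P_JB)}{k_J}\right)+o_P(1).$$
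Here the cross terms between $z_J$ and $z'_J$ are $o_P(p)$, and $|z_J-z'_J|^2=2|z_J|^2+o_P(p)$.

Consequently, for continuous $f$,
$$u_J^\top f(S)u_J\to\int f\,d\pi_J,\qquad u_J^\top\Omega f(S)u_J\to\int f\,d\pi'_J,$$
where $\pi_J$ and $\pi'_J$ are the following measures on $J$:
$$\pi_J=\frac12\left(\frac{\varphi_3F}{\int_J\varphi_3\,dF}+\frac F{F(J)}\right),\qquad\pi'_J=\frac12\left(\frac{\nu(J\times\cdot)}{\int_J\varphi_3\,dF}+\frac{\varphi_2F}{F(J)}\right).$$

Let $F_J$ be $F$ conditioned on $J$. In total variation, $\pi_J$ is within $O(\operatorname{err}(J)/F(J))$ of $F_J$. The measure $\pi'_J$ is within the same distance of $c_JF_J$, for a bounded constant $c_J$.

The limit of the bracket in (10) is
$$\pi'_J(J)\int x\,d\pi_J-\int x\,d\pi'_J .$$
This expression vanishes for the pair $(F_J,c_JF_J)$, and $x$ may be shifted to lie in $[0,\delta]$. Its absolute value is therefore
$$O\big(\delta\operatorname{err}(J)/F(J)\big)=O\big(\operatorname{err}(J)/\tau\big).$$
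Summing over the kept bands and using bounded convergence gives
$$\limsup\mathbb E|\mathcal L|/p=O(\mathcal E(\delta)/\tau).\tag{12}$$

**Step 4: entropy.** Let $r_J=|z_J|^2$ for the kept bands. Given $(\mu,\mathcal P)$, these variables are independent. Each is a $\chi^2_2$ variable plus an independent variable. Hence their joint density is at most $1$, and this remains true given $\mathcal P$ alone.

The kept part of $z'$ is uniform on a product of spheres given the $r_J$. Its conditional density is thus at most $\prod_J\omega_{k_J}(r_J)^{-1}$, where
$$\omega_k(r)=\pi^{k/2}r^{k/2-1}/\Gamma(k/2).$$
By (11), restricted to the kept coordinates, the differential entropy of the kept part of $z$ is at least
$$\mathbb E\Big[\sum_J\log\omega_{k_J}(r_J)-\mathcal L\ \Big|\ \mathcal P\Big].$$
Subtract the noise entropy $\sum_J\frac{k_J}2\log(2\pi e)$ and apply Stirling's formula. With the expectation restricted to the event in Step 1,
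$$I(\mu;z\mid\mathcal P)\ge\mathbb E\Big[\sum_{J\text{ kept}}\Big(\frac{k_J}2-1\Big)\log\frac{r_J}{k_J}-\mathcal L\Big]-O_\delta(\log p).$$

By (4), $r_J/k_J\to1+\eta\xi_J$. The negative part of its logarithm is uniformly integrable, because $r_J$ stochastically dominates $\chi^2_{k_J}$ and hence $\mathbb E[k_J/r_J\mid\mathcal P]\le3$. Using (12) and Jensen's inequality within each band,
$$\liminf\frac1pI(\mu;z\mid\mathcal P)\ge\frac12\int\log(1+\eta\xi)\,dF-O\big(\tau+\mathcal E(\delta)/\tau\big).$$
Let $\delta\to0$. ∎

## E. Proofs of the Results in Sec. 5

### E.1. Proof of Proposition 5.1

Choose $\delta$ so that $\Theta>1$. Condition on $y,\mu,\mathcal P$ and the random bases. With high probability, (4) holds up to $o(1)$ errors, $\sum_iy_i=o(n)$, and every coordinate $\mu(k)$ of $\mu$ satisfies $|\mu(k)|\le\log p/\sqrt p$.

**Step 1: path moments.** The weights are conditionally independent, with
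$$\begin{aligned}
\mathbb E\zeta_{ij}&=\lambda^2y_iy_j/n,&\mathbb E\zeta_{ij}^2&=\lambda^2(1+\theta y_iy_j)/n+O(n^{-2}),\\
\mathbb E\zeta_{ik}&=s\sqrt{\xi_k/p}\;\mu(k)\,y_i,&\mathbb E\zeta_{ik}^2&=(s\xi_k/p)(1+o(1)).
\end{aligned}$$
All their moments of orders one to four are $O(\log n/n)$.

Expand $y^\top Qy$, $\|Q\|_F^2$ and $|Qy|^2$ over one or two paths. In each term the union of the paths is connected. For fixed $L$, there are finitely many shapes of unions. A shape with $V$ vertices and $E$ distinct edges contributes $O(n^{V-E}\operatorname{polylog}n)$ to the expectation. So only trees contribute at order $n$.

In the variances, two terms can be correlated only if they share an edge. Their union is then connected, so each variance is $O(n\operatorname{polylog}n)$.

By (4), both $\sum_k\xi_k\mu(k)^2$ and $p^{-1}\sum_k\xi_k^2$ tend to $\kappa_\delta$. Fix a node and sum over all steps leaving it. The mean weights, multiplied by the two end labels, sum to $\Theta+o(1)$. The second moments also sum to $\Theta+o(1)$. Excluding finitely many vertices changes these sums by $o(1)$.

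Two paths in a tree with the same endpoints coincide. Hence
$$y^\top Qy/n\to\Theta^L,\qquad\|Q\|_F^2/n\to\Theta^L .$$

In $|Qy|^2$, the two paths share an initial segment and are disjoint afterwards. If the shared segment ends at a node after $r$ steps, the contribution to $|Qy|^2/n$ is $\Theta^r\Theta^{2(L-r)}+o(1)$. If it ends at a coordinate during step $r+1$, the contribution is
$$\Theta^r\Big(\gamma^2s^3\sum_k\xi_k^2\mu(k)^2\Big)\Theta^{2(L-r-1)}+o(1).$$
The middle factor is bounded. Since $\Theta>1$, summing over $r$ gives $|Qy|^2\le C_1\Theta^{2L}n$ with high probability, where $C_1$ does not depend on $L$.

**Step 2: a small subspace containing signal.** The Frobenius estimate gives $\operatorname{rank}\Pi\le\rho n$, with $\rho=5\Theta^{-L}$. Moreover,
$$y^\top Qy\le\tfrac12\Theta^Ln+|\Pi y|\,|Qy| .$$
So $|\Pi y|\ge c_1\sqrt n$, where $c_1>0$ does not depend on $L$.

**Step 3: using the fresh copy.** The noise $N'$ is independent of $\Pi$. With high probability,
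$$|\Pi N'\mu|\le2\sqrt{\rho n},\qquad\|\Pi N'N'^\top\Pi-p\Pi\|=O(\sqrt\rho\,n).$$
Therefore
$$\big\|\Pi X'X'^\top\Pi-p\Pi-s'|\mu|^2\,\Pi yy^\top\Pi\big\|=O(\sqrt\rho\,n).$$
For large $L$, the variational characterization of $u$ gives $|\langle u,y\rangle|\ge c_1\sqrt n/2$. Increasing $L$ if necessary,
$$|\langle\mu,X'^\top u\rangle|\ge\sqrt{s'}\,|\mu|^2|\langle u,y\rangle|-|\Pi N'\mu|\ge c_2\sqrt n$$
for some $c_2>0$. Since $|X'^\top u|=O(\sqrt n)$, the claim follows. ∎

### E.2. Proof of Proposition 5.2

**Step 1: ideal observations.** The functions $\Psi_\ell$ and $q_\delta$ are strictly increasing, so the sequences in (5) are strictly increasing. Let $Z(\eta)=\eta\sqrt p\,\mu+B'(\eta)$, where $B'$ is an independent Brownian motion in $\mathbb R^p$.

Suppose first that $\hat Y_{k-1}=Y(h_{k-1})$ and $\hat Z_k=Z(\eta_k)$ exactly. Fact B.2(i) and the martingale property of posterior means give, for $j\le k$,
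$$\langle\hat y_j,y\rangle/n\to m_j,\qquad\langle\hat y_j,\hat y_k\rangle/n\to m_j .$$
By (4), $\langle\hat\mu_j,\mu\rangle\to q_j$, and
$$\langle\hat\mu_j,\hat\mu_k\rangle\to\sum_JF(J)\frac{\xi_J^2(\eta_j\eta_k\xi_J+\eta_j)}{(1+\eta_j\xi_J)(1+\eta_k\xi_J)}=q_j .$$
Both limiting Gram matrices are nonsingular. It follows that
$$\begin{aligned}
\langle y,u_k\rangle/\sqrt n&\to\sqrt{\Delta m_k},&|U_k^\perp y-(y-\hat y_k)|&=o_P(\sqrt n),\\
\langle\mu,w_k\rangle&\to\sqrt{\Delta q_k},&|V_k^\perp\mu-(\mu-\hat\mu_k)|&=o_P(1).
\end{aligned}\tag{13}$$

**Step 2: stability.** These conclusions survive $o_P(\sqrt n)$ perturbations of the observations. For the linear filter this is immediate.

Each coordinate of $\mathrm{BP}_\ell$ is bounded and is 1-Lipschitz in each observation in its neighborhood. The perturbation is $o(1)$ outside a set of $o(n)$ nodes. Only $o(n)$ nodes lie within distance $\ell$ of that set, because the squared neighborhood sizes sum to $O_P(n)$. Hence the BP output changes by $o_P(\sqrt n)$.

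**Step 3: the algorithm simulates ideal observations.** Condition on $(y,\mu,\mathcal P,G,Y(t))$. Iteration (6) accesses $N$ only through the vectors
$$V_{k-1}^\perp N^\top u_k\quad\text{and}\quad U_k^\perp Nw_k .$$
Each is the component of $N$ in a subspace that is determined by earlier answers and orthogonal to all subspaces queried earlier. So each is conditionally standard Gaussian on the range of its projector.

Fill the at most $k$ missing directions with independent Gaussians, of norm $O_P(1)$. We obtain independent standard Gaussian vectors $g_k\in\mathbb R^p$ and $g'_k\in\mathbb R^n$, also independent of the variables conditioned on.

Proceed by induction on the half-rounds. Substituting (13) into (6), and using $\Delta\eta_k=\gamma s\Delta m_k$ and $\Delta h_k=s\Delta q_k$, gives
$$\begin{aligned}
\hat Z_k-\hat Z_{k-1}&=\Delta\eta_k\sqrt p\,\mu+\sqrt{\Delta\eta_k}\,g_k+o_P(\sqrt n),\\
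\hat Y_k-\hat Y_{k-1}&=\Delta h_k\,y+\sqrt{\Delta h_k}\,g'_k+o_P(\sqrt n).
\end{aligned}$$
The main terms have exactly the joint law of the increments of $Z$ and $Y$. Steps 1 and 2 then give (13) for the next half-round.

The limits of $\|\hat y_k\|_1/n$ and $\langle\operatorname{sign}\hat y_k,y\rangle/n$ follow from Fact B.2(i). For the second, note that the tree posterior mean has no atom at zero.

**Step 4: choosing the constants.** With $\Psi$ and $q$ in place of $\Psi_\ell$ and $q_\delta$, the sequence $h_k$ in (5) increases to $h(s,t)$. Choose $k$ large, and then $\ell$ large and $\delta$ small. The monotone functions $\Psi_\ell$ and $q_\delta$ converge locally uniformly on $(0,\infty)$, so $m_k$ and $q_k$ approach $\bar m$ and $\bar q$. The corresponding tree posterior means approach $M_{h(s,t)}$ in $L^2$. This gives the stated limits.

Oddness is immediate from (6). Finally, $\|X\|=O_P(\sqrt n)$ and the limiting Gram matrices are nonsingular. Together with Step 2, this shows inductively that any $o_P(\sqrt n)$ change in the seed changes each $\hat Y_k$ and $\hat Z_k$ by $o_P(\sqrt n)$. ∎
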